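# Lifetime of cooperation in a reinforcement learning model with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Lipowski, Gontarek and Ausloos each of two players cooperates with probability $1-e^{-bn/l}$, where $n$ counts the cooperative moves of its opponent in the last $l$ rounds. Every such game ends in permanent defection. We prove that for fixed $b>1$, and any start with at least one remembered cooperation, the mean time until this happens is $\exp[2lS(b)+O(\ln l)]$. The function $S$ is given in closed form in terms of the dilogarithm. The main step is an inequality, valid for every $l$, that compares players who watch each other with independent players who watch themselves. For a fixed strongly connected network of $N$ players and $b>1$, the growth rate in $l$ is $NS(b)$ if and only if all players receive the same total attention. We also find the rate and the transition point when one of two players remembers a single round.

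## I. Introduction

Reciprocity can sustain cooperation in a repeated social dilemma [1], and its effectiveness depends on how much the players remember [2]. When decisions are random, however, a run of bad luck may erase all memory of good behaviour. Cooperation is then only metastable, and its value depends on how long it lasts. Very long transients of this kind are known in other models of reinforcement learning [3].

A simple setting for this problem was proposed by Lipowski, Gontarek and Ausloos [4]. Their two players store the last $l$ moves of the opponent and respond to the frequency of cooperation among them. Using approximate equations and simulations, they found an absorbing-state phase transition in the limit $l\to\infty$. They also noted that the cooperative phase is transient for finite $l$, but they did not ask how its lifetime depends on $l$.

This is an escape problem with delay. The usual approach leads to a variational problem whose equations involve both the past and the future, and explicit rates have been obtained from it for small delays [5,6]. Here the delay is not small, since it sets the time scale of the dynamics. The closest exact result known to us is due to Pinsky [7], who found the stationary measure, and its large-$l$ potential, for a *single* walker that responds to its own last $l$ steps. We know of no such formula for two players. One can guess that they lose cooperation in unison, each at the cost given by Pinsky's potential. But one player might also lead the other, or their defections might alternate, and all such histories must be controlled.

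In the present paper we show that the guess is correct, and we determine the lifetime up to a power of $l$. The exponential response chosen in [4] makes the game equivalent to a directed percolation. This lets us combine an inequality of van den Berg, Häggström and Kahn [8] with a lemma that Ruozzi [9] devised for partition functions of graph covers. The outcome is a bound on all histories at once. We also treat a group of players and two kinds of asymmetry.

## II. The model and its lifetime

It costs little to consider $N$ players. We write $X^i_t=1$ if player $i$ cooperates (C) in round $t$, and $X^i_t=0$ if it defects. Player $i$ gives a fraction $w_{ij}\ge0$ of its attention to player $j$, with $\sum_jw_{ij}=1$. The matrix $W=(w_{ij})$ is assumed irreducible. Given the past, the moves in round $t\ge1$ are independent, and player $i$ cooperates with probability $f(Y^i_t)$, where

$$f(y)=1-e^{-by},\qquad Y^i_t=\frac1l\sum_jw_{ij}\sum_{k=1}^lX^j_{t-k}.\tag{1}$$

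The symmetric game of [4], with its parameter $a$ equal to 1, is the case $N=2$, $w_{12}=w_{21}=1$. For $N=1$ we have a player who watches itself.

The state $\xi_t$ is the $N\times l$ array of moves in rounds $t-l+1,\dots,t$. The state $\mathbf 0$ is absorbing, and the *lifetime* $\tau$ is the first time at which $\xi_t=\mathbf 0$. We write $P_\xi,E_\xi$ for the game started from $\xi$, and omit the index for the fully cooperative state $\mathbf 1$. Constants, including those in $O(\cdot)$, may depend on the fixed parameters but not on $l$.

For $b>1$ let $p\in(0,1)$ be the solution of $p=f(p)$, and put

$$S(b)=bp\Big(1-\frac p2\Big)-\frac{\mathrm{Li}_2(p)}{b},\qquad \mathrm{Li}_2(p)=\sum_{k\ge1}\frac{p^k}{k^2}.\tag{2}$$

**Theorem 1.** *Let $b>1$ and let $W$ be doubly stochastic, as it is in the two-player game. Then, uniformly in $\xi\ne\mathbf 0$,*

$$\ln E_\xi\tau=NlS(b)+O(\ln l)\qquad(l\to\infty).\tag{3}$$

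*For the game started from $\mathbf 1$, the law of $\tau/E\tau$ converges to the exponential law of mean one.*

Near the transition $S(b)\simeq(b-1)^2$, and for large $b$ we have $S(b)\simeq b/2-\pi^2/(6b)$. For $b=2$ we get $2S\approx0.85$. The factor $e^{2lS}$ is then about $160$ for $l=6$ and about $7\cdot10^8$ for $l=24$.

The rest of this section proves Theorem 1. Subsections A–D give the lower bound and the limit law, and subsection E gives the upper bound.

### A. Percolation representation

Regard the pairs $(i,t)$ with $t\ge1-l$ as sites. Draw a bond $e$ from $(j,s)$ to $(i,t)$ whenever $w_{ij}>0$, $t\ge1$ and $1\le t-s\le l$. Bonds are open independently, with probabilities $q_e=1-e^{-bw_{ij}/l}$. Let a site play C if an open path leads to it from a C of the initial state.

All bonds entering $(i,t)$ from cooperating sites are closed with conditional probability $e^{-bY^i_t}$, so this reproduces (1). It is the familiar construction of a Reed–Frost epidemic. It realizes all initial states together and preserves their order. Moreover, the lifetime from $\mathbf 1$ is the largest of the $Nl$ lifetimes from states with a single C.

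Put $r=N+2$, and call a path of at most $r$ bonds, open or not, a *route*. For $l\ge r$, any sites $(j,s)$ and $(i,t)$ with $s\ge1$ and $l\le t-s\le3l$ are joined by a route. Indeed, irreducibility gives a walk from player $j$ to player $i$ of some length $k\in[3,r]$, and $k\le t-s\le kl$.

Let $q=\min_eq_e(1-q_e)$, which is of order $1/l$. Some state with a single C, say at $(i,s)$, has mean lifetime at least $E\tau/(Nl)$. Any initial C is joined to $(i,s+2l)$ by a bond into round 1 followed by a route. The Markov property at time $2l$ therefore gives

$$\frac{q^{r+1}}{Nl}\,E\tau\le E_\xi\tau\le E\tau\qquad(\xi\ne\mathbf 0).$$

It is thus enough to prove (3) for $\xi=\mathbf 1$.

### B. A single player

Consider a binary sequence whose next term is 1 with probability $F(n)\in(0,1)$, where $n$ is the number of ones among its last $m$ terms. Put

$$R(n)=\prod_{k=0}^{n-1}\frac{F(k)}{1-F(k)},\qquad Z=\sum_{n=0}^{m+1}\binom{m+1}{n}R(n).$$

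Pinsky [7, Proposition 1] showed that a window with $n$ ones has stationary probability

$$\frac{R(n)+R(n+1)}{Z}=\frac{R(n)}{Z\,[1-F(n)]}.\tag{4}$$

To check this, append the next term. A word of length $m+1$ with $n'$ ones then has probability $R(n')/Z$, and summing over its oldest letter returns (4).

We shall use the chains

$$F(n)=\kappa f\Big(\frac{\max(n-j,1)}{l}\Big),\qquad m\in\{l,l+1\},\quad j\in\{0,1\},\tag{5}$$

with fixed $b>0$ and $0<\kappa\le1$. Let

$$\sigma(x)=x\ln x+(1-x)\ln(1-x),\qquad h_\kappa(x)=\ln\frac{\kappa f(x)}{1-\kappa f(x)}.$$

The function $h_\kappa(x)-\ln x$ is smooth on $[0,\infty)$. By Stirling's formula, for $n\le l$ the logarithm of the $n$th term of $Z$ is

$$l\Big[\int_0^{n/l}h_\kappa-\sigma(n/l)\Big]+O(\ln l).$$

The remaining one or two terms are within a power of $l$ of the term $n=l$. Hence

$$\ln Z=lS_\kappa+O(\ln l),\qquad S_\kappa=\max_{0\le x\le1}\int_0^x\ln\frac{\kappa f(y)(1-y)}{[1-\kappa f(y)]\,y}\,dy.\tag{6}$$

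This is the potential of [7, Theorem 6]. The integrand has the sign of $\kappa f(y)-y$. So $S_\kappa>0$ exactly when $\kappa b>1$, and the maximum is then at the positive fixed point of $\kappa f$.

For $\kappa=1$ and $b>1$ write $h(x)=h_1(x)=bx+\ln f(x)$. Integration by parts and the substitution $u=f(x)$ give $\int_0^p\ln f=p\ln p-\mathrm{Li}_2(p)/b$. Since $\ln(1-p)=-bp$, we obtain

$$S_1=\int_0^ph-\sigma(p)=S(b).\tag{7}$$

The functions (5) are nondecreasing, so the chain started from a full window dominates the stationary one. By (4), (6) and a union bound,

$$P(\text{the window has at most one 1 at some time}\le t)\le t\,l^{O(1)}e^{-lS_\kappa}.\tag{8}$$

Let $g_t(\xi)$ denote $P_\xi(\tau\le t)$ for the game with $N=1$. Until absorption this game is the chain (5) with $\kappa=1$, $m=l$ and $j=0$. Therefore

$$g_t(\mathbf 1)\le t\,l^{O(1)}e^{-lS(b)}.\tag{9}$$

### C. Comparison with independent players

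For $N$ players put $G_t(\xi)=P_\xi(\tau\le t)$. Sort the $N$ moves of each round of $\xi$ in decreasing order, and call the resulting rows $\xi^{[1]}\ge\dots\ge\xi^{[N]}$. Thus $\xi^{[k]}$ marks the rounds in which at least $k$ players cooperated.

**Theorem 2.** *If $W$ is doubly stochastic, then for all $b>0$, $l\ge1$, $t\ge0$ and all $\xi$,*

$$G_t(\xi)\le\prod_{k=1}^Ng_t(\xi^{[k]}).\tag{10}$$

*In particular, $G_t(\mathbf 1)\le g_t(\mathbf 1)^N$.*

A nonnegative function $\gamma$ of binary variables is *log-supermodular* if $\gamma(x)\gamma(y)\le\gamma(x\wedge y)\gamma(x\vee y)$. We use two known facts.

(i) In independent bond percolation on a finite directed graph, the probability that no open path leads from a given vertex to a set $X$ of other vertices is log-supermodular in $X$ [8, Theorem 3.1 and Eq. (17)].

(ii) Let $\gamma$ be log-supermodular on $\{0,1\}^N$, and let $\phi_1,\dots,\phi_N$ be nonnegative functions on $\{0,1\}$. Suppose that $\gamma(z)\le\prod_k\phi_k(z^{[k]})$ for all $z$, where $z^{[k]}$ is the $k$th largest entry of $z$. Then $\sum_z\gamma(z)\le\prod_k[\phi_k(0)+\phi_k(1)]$ [9, Lemma 3.7].

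The idea of sorting and then summing out one layer at a time is also taken from [9]. The transition probabilities of the game are not log-supermodular, however, so the theorem on covers proved there does not apply to them. We use (i) and a convexity argument instead.

*Proof.* Reverse all bonds, and join an extra vertex by open bonds to the sites of rounds $t-l+1,\dots,t$. Fact (i) then shows that $G_t$ and $g_t$ are log-supermodular. They are also nonincreasing.

For $t=0$ both sides of (10) are the indicator of $\xi=\mathbf 0$. Assume (10) for $t$, and fix $\xi$. Write $\xi z$ for the state after one more round with moves $z\in\{0,1\}^N$, so that $(\xi z)^{[k]}=\xi^{[k]}z^{[k]}$. Put $\lambda_i=bY^i_1$, $\pi_\lambda(0)=e^{-\lambda}$ and $\pi_\lambda(1)=1-e^{-\lambda}$. Then

$$G_{t+1}(\xi)=\sum_z\gamma(z),\qquad\gamma(z)=G_t(\xi z)\prod_i\pi_{\lambda_i}(z_i),$$

and $\gamma$ is log-supermodular.

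Let $\lambda_{[1]}\ge\dots\ge\lambda_{[N]}$ be the sorted $\lambda_i$. For a given number of ones in $z$, the last product is largest when the ones go with the largest $\lambda_i$. Together with the induction hypothesis this gives

$$\gamma(z)\le\prod_k\pi_{\lambda_{[k]}}(z^{[k]})\,g_t(\xi^{[k]}z^{[k]}).$$

Put $a_k=g_t(\xi^{[k]}0)$. If some $a_k$ vanishes, then $\gamma\equiv0$ and we are done. Otherwise let

$$\alpha_k=\frac{g_t(\xi^{[k]}1)}{a_k}\in[0,1],\qquad\psi_k(\lambda)=\ln\big[\alpha_k+(1-\alpha_k)e^{-\lambda}\big].$$

Let $\mu_k$ be $b/l$ times the number of ones in $\xi^{[k]}$. Fact (ii) and the rule for a single player give, respectively,

$$G_{t+1}(\xi)\le\prod_ka_ke^{\psi_k(\lambda_{[k]})},\qquad g_{t+1}(\xi^{[k]})=a_ke^{\psi_k(\mu_k)}.\tag{11}$$

To compare these expressions, we first show that

$$\Delta_n=\sum_{k\le n}(\mu_k-\lambda_{[k]})\ge0,\qquad\Delta_N=0.$$

For a set $I$ of $n$ players, the weights $\sum_{i\in I}w_{ij}$ lie in $[0,1]$ and add up to $n$. A round with $c$ cooperators therefore contributes at most $(b/l)\min(n,c)$ to $\sum_{i\in I}\lambda_i$, with equality for $n=N$. It contributes exactly this amount to $\mu_1+\dots+\mu_n$, which proves the claim.

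Next, the log-supermodularity of $g_t$ gives $\alpha_1\ge\dots\ge\alpha_N$. The derivative

$$\psi_k'(\lambda)=-1+\frac{\alpha_k}{\alpha_k+(1-\alpha_k)e^{-\lambda}}$$

is nondecreasing in both $\lambda$ and $\alpha_k$. Hence $\psi_k$ is convex, and the slopes $s_k=\psi_k'(\lambda_{[k]})$ are nonincreasing in $k$. Summation by parts yields

$$\sum_k\big[\psi_k(\mu_k)-\psi_k(\lambda_{[k]})\big]\ge\sum_ks_k(\mu_k-\lambda_{[k]})=\sum_{n<N}(s_n-s_{n+1})\Delta_n\ge0.$$

By (11), this proves (10) for $t+1$. ∎

### D. Loss of the initial condition

Equations (9) and (10) bound the probability of early absorption. To reach exponentially long times we must show that the game cannot linger in some weaker cooperative state.

Let $\xi_t$ and $\xi'_t$ be the games started from $\xi$ and from $\mathbf 1$ on the same bonds. We claim that there is a time $T=l^{O(1)}$ such that, for large $l$ and all $\xi$,

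$$P(\xi_T\ne\mathbf 0,\ \xi_T\ne\xi'_T)\le2^{-l^2}.\tag{12}$$

Divide the first $T_0=3Kl$ rounds into $3K$ blocks of length $l$, and fix a site $v$ in the last block. Let $A$ be the increasing event that $v$ is reached from $\xi$. Let $B$ be the event that $\xi_{T_0}\ne\mathbf 0$ and that $v$ is reached from $\mathbf 1$ but not from $\xi$.

On $B$ there is an open path from $\xi$ to the last block, and another from the initial rounds to $v$. Each of them visits every block. In each of the $K$ successive triples of blocks, a route leads from a site of the first path in the first block to a site of the second path in the third. Opening any one of these $K$ routes makes $A$ occur.

Let $I(e)$ be the probability that the bond $e$ is pivotal for $A$. Open the bonds $e_1,\dots,e_k$ of a fixed route one at a time. The probability that this turns $A$ from false to true is at most

$$\sum_{j}P(e_j\text{ is pivotal}\mid e_1,\dots,e_{j-1}\text{ are open})\le q^{-r}\sum_jI(e_j).$$

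A bond lies on at most $r^2(Nl)^r$ routes. Summing over routes gives

$$K\,P(B)\le l^{O(1)}\sum_eI(e).$$

We bound the last sum in the standard way. The covariance of the indicators of $A$ and of "$e$ is open" is $q_e(1-q_e)I(e)$, so Bessel's inequality gives $\sum_eI(e)^2\le1/q$. There are at most $N^2lT_0$ relevant bonds. By the Cauchy–Schwarz inequality, $P(B)\le l^{O(1)}K^{-1/2}$, with constants independent of $K$.

Now take $K$ to be a sufficiently high power of $l$ and sum over the $Nl$ sites $v$. This gives (12) with $T_0$ in place of $T$ and $1/2$ on the right. The same bound applies to every later period of length $T_0$, if we compare $\xi_t$ with a copy restarted from $\mathbf 1$ at the beginning of that period. The game $\xi'_t$ lies between the two, and both absorption and agreement are permanent. Thus (12) holds with $T=l^2T_0$.

From now on the game starts from $\mathbf 1$. By (9) and (10),

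$$\varepsilon:=2^{-l^2}+P(\tau\le2T)\le l^{O(1)}e^{-NlS(b)}.$$

For every $t\ge0$ we have

$$P(t<\tau\le t+T)\le\varepsilon.\tag{13}$$

This is clear for $t<T$. For $t\ge T$, restart a copy from $\mathbf 1$ at time $t-T$. On the event in (13), either the two games differ at time $t$, when the original is still alive, or the copy is absorbed within $2T$ rounds. So (13) follows from (12).

In particular $P(\tau\le k)\le k\varepsilon$ for all $k$, which proves the lower bound in (3).

The limit law follows by a standard coupling argument from the theory of the contact process [10]. Put $U(t)=P(\tau>t)$. The product $U(t)U(s)$ is the probability that the game is alive at time $t$ and that a copy restarted from $\mathbf 1$ at that time survives $s$ more rounds. This event contains $\{\tau>t+s\}$. If it occurs and $\tau\le t+s$, then either $t<\tau\le t+T$, or the game is alive at time $t+T$ and differs from the copy. Hence

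$$0\le U(t)U(s)-U(t+s)\le2\varepsilon.$$

Let $\theta$ be the first time with $U(\theta)\le1/e$. The jumps of $U$ are at most $\varepsilon$, which tends to zero. It follows that $U(\lfloor x\theta\rfloor)\to e^{-x}$ for rational $x>0$, and by monotonicity for all $x>0$. Since $U(k\theta)\le e^{-k}$, we also have $E\tau/\theta\to1$. This proves the exponential limit.

### E. Time-reversed mean-value solution

For the upper bound we use independent decisions as a trial measure. Choose numbers $u^i_t\in[0,1]$ for $1-l\le t\le M$, equal to 1 for $t\le0$ and to 0 for $M-l<t\le M$. Define $y^i_t$ by (1) with $u$ in place of $X$, and suppose that all $y^i_t$ with $1\le t\le M$ are positive. The relative entropy of a coin of bias $u$ with respect to one of bias $f(y)$ is

$$d(u,y)=\sigma(u)-u\ln f(y)+(1-u)by=\sigma(u)-uh(y)+by.$$

We claim that

$$-\ln P(\tau\le M)\le\sum_i\sum_{t=1}^Md(u^i_t,y^i_t)+O(M/l).\tag{14}$$

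Let $P^*$ be the law of the game with response $f(Y+1/l)$. It dominates the original game, so $P(\tau\le M)\ge P^*(\xi_M=\mathbf 0)$. Under the trial measure $Q$ the moves are independent with means $u^i_t$, and $\xi_M=\mathbf 0$ surely. By Jensen's inequality, $-\ln P^*(\xi_M=\mathbf 0)$ is at most the relative entropy of $Q$ with respect to $P^*$, which equals

$$\sum_{i,t}E_Q\,d(u^i_t,Y^i_t+1/l).$$

Drop the indices. Under $Q$, $lY$ is a sum of independent $[0,1]$-valued variables and has mean $ly$. Therefore

$$E_Q\frac1{lY+1}=\int_0^1E_Q\,x^{lY}dx\le\int_0^1e^{-(1-x)ly}dx\le\frac1{ly}.$$

Jensen's inequality now gives $E_Q\ln(Y+1/l)\ge\ln y$. The function $\ln[f(y)/y]$ is smooth on $[0,2]$, and the variance of $Y$ is at most $1/l$. Thus $E_Q\,d(u,Y+1/l)\le d(u,y)+O(1/l)$ uniformly, and (14) follows.

We build $u$ from two solutions of the mean-value equation of [4],

$$v_s=f\Big(\frac1l\sum_{k=1}^lv_{s-k}\Big),\qquad s\ge1.\tag{15}$$

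The solution $v^+$ equals 1 for $s\le0$, and the solution $v$ equals $1/l$ for $s\le0$. Take $l>1/p$. By induction, $v$ is nondecreasing and

$$f^{\circ j}(1/l)\le v_s\le p\le v_s^+\le f^{\circ j}(1)\qquad\text{for }s>(j-1)l,$$

where $f^{\circ j}$ is the $j$th iterate. Since $f'(0)>1>f'(p)$, there is an $L=O(l\ln l)$, with $L>l$, such that both solutions are within $1/l$ of $p$ for $s\ge L-l$.

Put $M=2L+2l$ and give all players the same profile:

$$u_t=\begin{cases}v_t^+,&t\le L,\\ v_{2L+1-t},&L<t\le2L+l,\\ 0,&2L+l<t\le M.\end{cases}\tag{16}$$

The players first relax to $p$, then retrace the growth of cooperation backwards, and finally stop cooperating.

Let $t_0=L+l+1$ and $t_1=2L+l$. The rounds $t\le L$ contribute nothing to the sum in (14). For $L<t\le t_0$, both $u_t$ and $f(y_t)$ equal $p+O(1/l)$, so these rounds contribute $O(1)$. For $t>t_1$ we have $d(0,y_t)=by_t\le b/l$, so these rounds also contribute $O(1)$.

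For $t_0<t\le t_1$, Eq. (15) says that $u_{t-l-1}=f(y_t)$, that is, $d(u_{t-l-1},y_t)=0$. Subtracting this zero gives

$$d(u_t,y_t)=\sigma(u_t)-\sigma(u_{t-l-1})+(u_{t-l-1}-u_t)\,h(y_t).$$

Put $\bar u_t=y_t+u_t/l$. Then $u_{t-l-1}-u_t=l(\bar u_{t-1}-\bar u_t)\ge0$ and $y_t\le\bar u_t$. Since $h$ is increasing, the last term above is at most $l\int_{\bar u_t}^{\bar u_{t-1}}h$. The sum now telescopes:

$$\sum_{t_0<t\le t_1}d(u_t,y_t)\le\sum_{k=0}^l\big[\sigma(u_{t_1-k})-\sigma(u_{t_0-k})\big]+l\int_{\bar u_{t_1}}^{\bar u_{t_0}}h.$$

Here $\sigma\le0$ and $\bar u_{t_1}=O(1/l)$, while $u_{t_0-k}$ and $\bar u_{t_0}$ equal $p+O(1/l)$. By (7), the right-hand side is at most $lS(b)+O(\ln l)$.

Thus $-\ln P(\tau\le M)\le NlS(b)+O(\ln l)$. Every state lies below $\mathbf 1$, so

$$E\tau\le M/P(\tau\le M).\tag{17}$$

This completes the proof of Theorem 1. ∎

## III. Asymmetric games

### A. An opponent with the shortest memory

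Simulations in [4] showed that the transition moves to a larger $b$ when the first of two players remembers only one round. Such a player answers C with C with some probability $\kappa$, and always answers defection with defection. In [4], $\kappa=1-e^{-b}$, while $\kappa=1$ is tit-for-tat. The lifetime $\tau$ is again the first time at which neither memory contains a C.

**Theorem 3.** *Fix $b>0$ and $0<\kappa\le1$. Let the first player be as above, let the second have memory $l$ and response $f$, and let both memories be initially filled with C's. Then*

$$\ln E\tau=lS_\kappa+O(\ln l),$$

*with $S_\kappa$ given by (6).*

The mean lifetime is therefore exponential in $l$ if $\kappa b>1$, and at most polynomial otherwise. In the case simulated in [4] the transition lies at $b(1-e^{-b})=1$, that is, at $b\approx1.35$. Since $S_1=S(b)$, we also find that, up to a power of $l$, the lifetime against an identical player is the square of the lifetime against tit-for-tat.

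*Proof.* Let $X_t$ be the moves of the first player. For $t\ge2$, $X_t$ results from a random choice of the second player in round $t-1$ and one of the first player in round $t$. Neither choice affects the earlier $X_s$. Given those earlier moves, $X_t=1$ therefore has probability

$$\kappa f\Big(\frac1l\sum_{k=2}^{l+1}X_{t-k}\Big).$$

If the last $l+1$ moves contain $n$ ones, the sum is $n$ or $n-1$. The first time at which this window of length $l+1$ is empty differs from $\tau$ by at most one.

With probability $\kappa$ the window is full after round 1. It then dominates the chain (5) with $m=l+1$ and $j=1$, for as long as that chain has at least two ones. The lower bound follows from (8).

The window is also dominated by the chain (5) with $m=l+1$ and $j=0$. Let $H$ be the time this chain needs to empty, and let $\delta$ be the window whose only 1 is the newest term. By (4), the mean return time to the empty window is $Z[1-F(0)]$. It also equals $1+F(0)E_\delta H$, so $E_\delta H\le Z/F(0)$.

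From $\delta$, any other window with a single 1 is reached before $H$ with probability at least $[1-F(1)]^l\ge e^{-b}$. Up to time $H$ the chain is a percolation as in Sec. II A, with each new site retained with probability $\kappa$. So $H$ from the full window is the maximum of $l+1$ emptying times from windows with a single 1. Its mean is thus at most $(l+1)e^bZ/F(0)$, and (6) gives the upper bound. ∎

### B. Unequal attention

The total attention received by player $j$ is $c_j=\sum_iw_{ij}$. Theorem 1 shows that the growth rate of the lifetime does not depend on the network if all $c_j$ equal 1. A ring and a complete graph, for example, give the same rate. Any imbalance lowers it.

**Theorem 4.** *If $b>1$ and $W$ is not doubly stochastic, then*

$$\limsup_{l\to\infty}\frac1l\ln E\tau<NS(b).$$

A similar effect of heterogeneity was found for SIS epidemics by Clancy [11].

*Proof.* Section II E used only the row sums of $W$. It is therefore enough to lower the sum in (14) by a fixed multiple of $l$.

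Equation (15) gives $v_{s+1}\le(1+b/l)v_s$ for $s\ge1$. So, for large $l$, the solution $v$ spends at least $3l$ steps between $\eta=\frac p2e^{-3b}$ and $p/2$. The descending part of (16) thus contains three consecutive blocks $J_1,J_2,J_3$ of $l$ rounds on which $\eta\le u_t\le p/2$. For $t\in J_2\cup J_3$ we have $\eta\le u_t\le y_t\le p/2$, and hence

$$\partial_yd(u_t,y_t)=b\Big(1-\frac{u_t}{f(y_t)}\Big)\ge b\Big(1-\frac{y_t}{f(y_t)}\Big)\ge c>0,$$

with $c$ independent of $l$.

For $t\in J_2$ replace $u^j_t$ by $u_t-\rho(c_j-1)$, with a small $\rho>0$. Only the terms of (14) with $t\in J_2\cup J_3$ change, and $d$ has bounded second derivatives near their arguments. The first-order changes through the first argument cancel, because $\sum_j(c_j-1)=0$. The sum $\sum_iy^i_t$ changes by

$$-\rho\,\chi_t\sum_jc_j(c_j-1)=-\rho\,\chi_t\sum_j(c_j-1)^2,$$

where $\chi_t=|J_2\cap[t-l,t-1]|/l$ and $\sum_t\chi_t=l$. The total change is therefore at most

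$$-c\rho l\sum_j(c_j-1)^2+O(\rho^2l).$$

We fix a sufficiently small $\rho$ and apply (14) and (17). ∎

## IV. Conclusions

We have determined, up to a power of the memory length, how long two identical players with response (1) and $b>1$ keep cooperating. No pattern of defections has a smaller exponential cost than the one in which both players follow the mean-value equation backwards in time. In a fixed group with balanced attention, the leading exponent depends on the group only through its total memory $Nl$.

The result quantifies the advantage of a long memory in the symmetric prisoner's dilemma, seen numerically in [4]. Suppose that a round containing a C pays the pair more in total than mutual defection. Every $l$ consecutive rounds before absorption contain such a round. The expected total gain of the pair over permanent defection is therefore also $\exp[2lS(b)+O(\ln l)]$.

We have not determined the power-law prefactor, nor the exponent for two different memory lengths that both exceed one. Our proof of the comparison (10) also relies on the exponential form of the response. It would be interesting to know whether other increasing responses make it cheaper for the players to lose cooperation out of step.
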